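# Counting steps with prices: vacancy chains in random matching markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study labor markets in which the graph of acceptable pairs is arbitrary and agents rank their acceptable partners independently and uniformly at random. How long is the vacancy chain that follows a resignation or a retirement? Our answer rests on an exact identity. For every graph and all quotas, the firm-optimal stable matching and its suitably scaled cutoffs have the same joint distribution as the optimal assignment and its firm-optimal prices in a market with wages and independent exponential surpluses. In particular, the distribution of the deferred acceptance matching does not depend on which side proposes.

In one-to-one markets, the expected number of job-to-job moves after a retirement from the firm-optimal matching equals the expected rise in the other workers' lowest competitive wages. If no agent has more than $D$ acceptable partners, a retirement from the worker-optimal matching takes $e^{O(\sqrt D)}$ expected steps, whatever the size of the market, and the order of the exponent is best possible. If, in addition, each of the other agents is independently absent with probability at least a fixed $\varepsilon>0$, a resignation from any stable matching takes $e^{O_\varepsilon(\sqrt{D\log D})}$ expected steps.

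## 1 Introduction

Blum, Roth and Rothblum (1997) showed that a labor market recovers from a departure through a vacancy chain. The abandoned firm hires someone else's employee, whose former employer does the same, and so on. Bonifacio, Guiñazú, Juarez, Neme and Oviedo (2024) asked how many steps this takes when a worker resigns in the hope of a better job. When every acceptable pair is stable, they express the answer through the cycles in preferences between the initial and the final matching.

In this paper, we ask what can be said before preferences are known. We fix who is acceptable to whom, with no restriction on this graph, and let each agent rank her acceptable partners at random. How long should a chain be expected to last? Can it grow with the size of the market?

To answer these questions, we compare the market with one in which wages adjust, the assignment market of Shapley and Shubik (1971). We give each acceptable pair an independent exponential surplus. Our main result, Theorem 1, is that *the firm-optimal outcomes of the two markets have exactly the same distribution*. The stable matching corresponds to the surplus-maximizing assignment, and cutoffs correspond to prices. No limit is taken, and both sides may have quotas. The same holds for the worker-optimal outcomes.

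The identity has consequences beyond vacancy chains. The firm-optimal and worker-optimal stable matchings are identically distributed on every graph. In one-to-one markets, worker-proposing deferred acceptance pays each worker, in distribution, her marginal contribution to the optimal surplus. Hence any two workers impose equal expected externalities on each other.

For vacancy chains in one-to-one markets, the identity gives exact counts (Theorem 2). It also gives bounds that depend on the length $D$ of the preference lists and not on the number of agents (Theorems 3 and 4). No such bound holds for arbitrary preferences: on a path, where $D=2$, a single chain can cross the whole market.

The parallels between the models of Gale and Shapley (1962) and of Shapley and Shubik are a main theme of Roth and Sotomayor (1990). The reading of cutoffs as prices is developed by Azevedo and Leshno (2016). Dagsvik (2000) and Menzel (2015) obtain market-clearing equations for large random markets without transfers. Hartline and Roughgarden (2008) identify exponential values as the boundary case between rationing by lottery and rationing by burning money. Our proof refines the integral of Knuth (1976) for the probability that a matching is stable, using the cycles of Irving and Leather (1986). We are not aware of an earlier exact identity between the two random models. The closest result in spirit is the equivalence, in house allocation, of random serial dictatorship and the core from random endowments (Knuth, 1996; Abdulkadiroğlu and Sönmez, 1998).

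Rejection chains in random markets are analyzed by Knuth, Motwani and Pittel (1990), Immorlica and Mahdian (2005), Ashlagi, Kanoria and Leshno (2017), and Kanoria, Min and Qian (2021). In those papers, lists are complete or are sampled from the whole market, whereas we allow any local structure. The scale $e^{\sqrt D}$ is known from the unmatched fraction in sparse random graphs (Kanoria, Min and Qian, 2021; Aguiar and Hong, 2026). Our bounds use the device of deleting one agent at a time, familiar from random assignment (Aldous, 2001). The recursion on trees behind our lower bound appears in Gamarnik, Nowicki and Swirszcz (2006).

Section 2 introduces the two markets, Section 3 states the equivalence, and Section 4 counts steps. Section 5 discusses what remains open. Proofs are in Appendix A. Appendix B relates the number of stable matchings to the size of the core.

## 2 Model and preliminaries

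A **market** is a finite bipartite graph $G$ on a set of *firms* $F$ and a set of *workers* $W$, together with a quota $q_a\ge1$ for each agent $a$. Its edges are the **acceptable pairs**. A **matching** $\mu$ is a set of acceptable pairs in which each agent $a$ appears at most $q_a$ times. Agent $a$ is **full** if she appears exactly $q_a$ times. The market is **one-to-one** if all quotas equal one. We write $G-a$ for the market without agent $a$.

Each agent $a$ attaches a **value** $X_{a,e}$ to each pair $e$ that contains her, and prefers higher values. All values are independent and exponential with mean one. Rankings are therefore independent and uniform, and the exponential law only fixes the scale on which they are measured. We ignore events of probability zero throughout, so values are positive and distinct.

A pair $e\notin\mu$ **blocks** $\mu$ if each of its two members is either not full or prefers $e$ to one of her pairs in $\mu$. A matching is **stable** if no pair blocks it. Deferred acceptance yields the **firm-optimal** stable matching $\mu_F$ when firms propose, and the **worker-optimal** stable matching $\mu_W$ when workers propose. No stable matching gives any firm a higher total value than $\mu_F$ does.

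### 2.1 Cutoffs

Let $\mu$ be stable. Its **firm-side cutoffs** $(t_a)_{a\in F\cup W}$ are defined as follows.

- For a full firm $f$, $t_f$ is the lowest value of its pairs in $\mu$. For any other firm, $t_f=0$.
- For a worker $w$, $t_w$ is her highest value among the pairs $e=wf\notin\mu$ with $X_{f,e}>t_f$. If there is no such pair, $t_w=0$.

Thus a firm's cutoff is the value of its worst employee, and a worker's cutoff is the value of the best offer she turns down. If $t_a>0$, the pair $e(a)$ that determines $t_a$ is the **parent pair** of $a$, and its other member is the **parent** of $a$. Agents without a parent are **roots**.

**Definition 1.** A **firm-side forest** for a matching $\mu$ is an assignment of parent pairs $e(a)\ni a$ to some of the agents such that:

(i) a firm has a parent pair if and only if it is full, and then $e(f)\in\mu$;

(ii) a worker with a parent pair is full, and $e(w)\notin\mu$;

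(iii) moving from agents to their parents never produces a cycle.

Exchanging the two sides defines **worker-side** cutoffs, parents and forests. In a one-to-one market, the worker-side parent of a worker is her employer. The worker-side parent of a firm is its favorite among the workers who prefer it to their current position. The cycles that these parents form at stable matchings are the **cycles in preferences**, or rotations. The cardinality of a cycle is its number of workers.

**Lemma 1.** *If the firm-side parents at a stable matching $\mu$ form a cycle, then exchanging the pairs along it gives a stable matching that every firm on the cycle prefers to $\mu$. The firm-side parents form a forest if and only if $\mu=\mu_F$.*

### 2.2 The market with wages

On the same graph and with the same quotas, give each pair $e$ a **surplus** $S_e$. Surpluses are independent and exponential with mean one. Let $\mu^*(G)$ be the matching with the greatest total surplus, and let $V(G)$ be that total. A vector $t\geq0$ of **prices** supports a matching $\mu$ if $t_a=0$ for every agent who is not full, and

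$$S_{wf}\ge t_w+t_f\ \text{ for } wf\in\mu,\qquad S_{wf}\le t_w+t_f\ \text{ for } wf\notin\mu .$$

By linear programming duality, $\mu$ is supported by some prices if and only if $\mu=\mu^*$. The supporting vectors form a compact set, which is closed under taking the maximum on $F$ and the minimum on $W$. So there are **firm-optimal prices**, which are highest for every firm and lowest for every worker. **Worker-optimal prices** are defined symmetrically. A pair is **tight** if $S_{wf}=t_w+t_f$.

**Lemma 2.** *Prices $t$ that support $\mu^*$ are firm-optimal if and only if there is a firm-side forest for $\mu^*$ whose parent pairs are tight and whose roots are the agents with price zero. This forest is unique.*

In a one-to-one market, the supporting prices that make every pair of $\mu^*$ tight form the **core**, and we call $t_w$ the **wage** of $w$. By Lemma 2, both extreme price vectors lie in the core. The highest core price of agent $a$ is $V(G)-V(G-a)$ (Demange, 1982; Leonard, 1983).

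**Example 1.** Consider the one-to-one market with firms $f_1,f_2$ and workers $w_1,w_2,w_3$, in which all pairs except $w_3f_2$ are acceptable.

Without $w_3$, firm $f_1$ obtains its first choice at $\mu_F$ with probability $3/4$. Hence $w_3$ is employed at $\mu_F$ with probability $\frac34\cdot\frac13+\frac14\cdot\frac23=\frac5{12}$.

In the market with wages, the marginal contribution of $f_1$ to $G-w_3$ is distributed as $\max(Y_1,Y_2-Y_3)$, with independent exponentials $Y_i$. Worker $w_3$ is employed when $S_{w_3f_1}$ exceeds it. This has probability $\frac12\cdot\frac12+\frac12\cdot\frac13=\frac5{12}$. ◇

## 3 The equivalence

The agreement in Example 1 extends to the whole outcome of every market.

**Theorem 1.** *For every graph and all quotas, the following two random objects have the same distribution:*

*(a) the matching $\mu_F$, its firm-side cutoffs, and its forest;*

*(b) the matching $\mu^*$, its firm-optimal prices, and the forest of Lemma 2.*

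*Conditionally on (a), the excesses $X_{w,e}-t_w$ of the workers on the pairs $e\in\mu_F$ are independent and exponential with mean one. The same statements hold with the two sides exchanged.*

Since $\mu^*$ treats the two sides alike, we obtain a purely ordinal consequence.

**Corollary 1.** *For every graph and all quotas, if rankings are independent and uniform, then $\mu_F$ and $\mu_W$ have the same distribution.*

In a one-to-one market, a worker's worker-side cutoff is the value of her job, or zero if she is unemployed. Theorem 1 and the formula of Demange and Leonard give the next result.

**Corollary 2.** *In a one-to-one market, the vector of workers' values at $\mu_W$ is distributed as $(V(G)-V(G-w))_{w\in W}$. Consequently, removing $w$ raises the expected value of $w'$ at the worker-optimal stable matching by*

$$\mathbb E\,[V(G-w)+V(G-w')-V(G)-V(G-w-w')],$$

*and removing $w'$ raises that of $w$ by the same amount.*

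**Example 1 (continued).** The expected optimal surpluses of $G$, $G-w_3$, $G-w_2$ and $G-w_2-w_3$ are $\frac{19}6$, $\frac{11}4$, $\frac94$ and $\frac32$. Removing $w_2$ raises the expected value of $w_3$ from $\frac5{12}$ to $\frac34$. Removing $w_3$ raises that of $w_2$ from $\frac{11}{12}$ to $\frac54$. Both gains equal $\frac13$. ◇

## 4 Counting steps for re-stabilization

From now on, markets are one-to-one. Subsection 4.1 expresses chains in terms of the market with wages. Subsection 4.2 bounds their length.

### 4.1 Steps and wages

Suppose that worker $w^0$ leaves her job at a stable matching. In each **step**, the firm that has just lost its employee hires its favorite among the workers who prefer it to their current position. The chain stops when there is no such worker, or when the worker hired was unemployed.

If $w^0$ **retires**, she accepts no offer. If she **resigns**, she accepts only firms that she prefers to the one she left. The latter is the process of Bonifacio et al. (2024). We run it on the original preference lists, so it is also defined when no better job is available. If $w^0$ is initially unemployed, the chain is empty.

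For $r\in(0,\infty]$, we say that $w^0$ **holds out for $r$** if she resigns whenever she holds a job of value at most $r$. For the other workers, holding out for $\infty$ has the same effect as a retirement.

In the market with wages, we give $w^0$ the **reservation wage** $r$ by subtracting $r$ from the surpluses of her pairs and deleting the pairs whose surplus becomes negative. Let $\underline t_w(r)$ be the resulting lowest core wage of $w$. Thus $\underline t_w(0)$ is her lowest core wage in the original market.

**Theorem 2.** *Consider any one-to-one market and any worker $w^0$.*

*(i) If $w^0$ retires at $\mu_W$, the sequence of agents in the vacancy chain has the same distribution as the path $\mu^*(G)\,\triangle\,\mu^*(G-w^0)$.*

*(ii) If the market starts at $\mu_F$ and $w^0$ holds out for $r$, the expected number of times that a worker $w\ne w^0$ moves from one firm to another is*

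$$\mathbb E\,[\,\underline t_w(r)-\underline t_w(0)\,].$$

Every step of a chain, except possibly the last, is a job-to-job move. Part (ii) therefore counts the steps of successive resignations by the wage pressure that $w^0$ would exert if wages could adjust.

**Example 1 (continued).** The expected sum of the lowest wages of $w_1$ and $w_2$ is $\frac16$ in $G$ and $\frac14$ in $G-w_3$. So the retirement of $w_3$ at $\mu_F$ causes $\frac1{12}$ job-to-job moves on average.

To check this directly, note that such a move occurs exactly when $f_1$ ranks $w_3$ first, its second choice is the first choice of $f_2$, and that worker prefers $f_1$. The probability is $\frac13\cdot\frac12\cdot\frac12$. ◇

### 4.2 Bounds that do not depend on market size

We say that a market has **degree at most $D$** if no agent has more than $D$ acceptable partners. We always take $D\ge2$.

**Theorem 3.** *There are absolute constants $c,C>0$ such that the following hold.*

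*(i) In every one-to-one market of degree at most $D$, the retirement of a given worker at $\mu_W$ takes at most $e^{C\sqrt D}$ steps in expectation.*

*(ii) For every large $D$, there are such a market and a worker for whom this expectation is at least $c\,e^{\sqrt D}/\sqrt D$.*

*(iii) In every such market, the cycles in preferences that contain a given worker have expected total cardinality at most $e^{C\sqrt D}$.*

Part (iii) controls the last cycle in the formula of Bonifacio et al. (2024). A resignation also runs through cycles that do not contain the resigning worker. We can bound the entire chain when participation in the market is uncertain.

**Theorem 4.** *For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ with the following property. Take a one-to-one market of degree at most $D$ and a worker $w^0$. Let each other agent be absent with probability at least $\varepsilon$, independently of one another and of preferences. Let $T$ be the largest number of steps caused by the resignation or the retirement of $w^0$, over all stable matchings of the agents present. Then*

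$$\mathbb E\,T\le \exp\big(C_\varepsilon\sqrt{D\log D}\,\big).$$

## 5 Final remarks

With independent uniform rankings, an extreme stable matching is distributed as an optimal assignment. This turns questions about vacancy chains into questions about how a linear program responds to the removal of an agent. We close with three comments.

First, the graph in Theorem 1 may itself be random, with any distribution independent of the values. The theorem thus allows heterogeneity in who is acceptable to whom, but it does not cover correlated rankings.

Second, the equivalence holds for one extreme matching at a time. The matchings $\mu_F$ and $\mu_W$ often differ, while both extreme price vectors support the same assignment.

Third, our upper and lower bounds match in the order of the exponent only for retirements at $\mu_W$, and we have not determined the constant there. For general resignations, we have not removed the assumption of random participation or the factor $\sqrt{\log D}$. We conjecture that the bound $e^{(1+o(1))\sqrt D}$ holds for all these chains on all graphs.

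## Appendix A Proofs

### A.1 The equivalence

Say that a vector $t\ge0$ **certifies** a matching $\mu$ if:

- $t_a=0$ for every agent who is not full;
- each pair $e\in\mu$ has $X_{a,e}\ge t_a$ for both of its members;
- each pair $e\notin\mu$ has $X_{a,e}\le t_a$ for at least one member.

A certified matching is stable. Indeed, the member in the third condition has $t_a>0$, so she is full and prefers all her pairs in $\mu$ to $e$.

Conversely, let $\mu$ be stable with firm-side cutoffs $t$. A worker with $t_w>0$ is full and values all her pairs above $t_w$, since otherwise $e(w)$ blocks. Hence $t$ certifies $\mu$, and

$$\mu=\{e=wf:\ X_{f,e}\ge t_f,\ X_{w,e}>t_w\}.\tag{1}$$

*Proof of Lemma 1.* Along a cycle, remove the firms' parent pairs and add the workers' parent pairs. Every agent keeps her number of partners. The new matching is still certified by $t$, because a removed pair has $X_{f,e}=t_f$, and an added pair has $X_{w,e}=t_w$ and $X_{f,e}>t_f$. Each firm on the cycle gains. In particular, $\mu_F$ has no cycle.

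Now let $\mu$ be stable with cutoffs $t$ and no cycle, and let $\mu'$ be stable with cutoffs $t'$. Put

$$A=\{f:t'_f>t_f\},\qquad B=\{w:t'_w<t_w\}.$$

The firms in $A$ are full at $\mu'$, and the workers in $B$ are full at $\mu$. Write $\mu[A,B]$ for the pairs of $\mu$ between $A$ and $B$, and take complements within each side. By (1),

$$\mu'[A,B^c]\subseteq\mu[A,B^c],\qquad \mu[A^c,B]\subseteq\mu'[A^c,B].$$

With $q(\cdot)$ denoting total quota, it follows that

$$q(A)-q(B)\le|\mu'[A,B^c]|-|\mu'[A^c,B]|\le|\mu[A,B^c]|-|\mu[A^c,B]|\le q(A)-q(B).$$

Equality must hold throughout. So both inclusions are equalities, and every firm in $A$ is full at $\mu$.

Let $f\in A$. Its parent pair at $\mu$ has value $t_f<t_f'$, so it lies in $\mu\setminus\mu'$. The parent of $f$ is therefore in $B$. Next let $w\in B$, who has a parent because $t_w>0$. If that parent were outside $A$, then (1) would put $e(w)$ in $\mu'[A^c,B]\setminus\mu$, which is empty.

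Thus every member of $A\cup B$ has a parent in $A\cup B$. As there is no cycle, $A\cup B=\emptyset$. Taking $\mu'=\mu_F$, and then exchanging the roles of the two matchings, gives $t=t'$. By (1), $\mu=\mu_F$. □

*Proof of Lemma 2.* Suppose that the forest exists, and let $t'$ be any supporting prices. A root firm is not full, so $t'_f=0=t_f$. A root worker has $t'_w\ge0=t_w$. We proceed inductively away from the roots. If $f$ has parent $w$, then

$$t'_f\le S_{wf}-t'_w\le S_{wf}-t_w=t_f .$$

If $w$ has parent $f$, then $t'_w\ge S_{wf}-t'_f\ge S_{wf}-t_f=t_w$. So $t$ is firm-optimal.

Conversely, let $t$ be firm-optimal. Direct the tight pairs of $\mu^*$ from the firm to the worker, and the other tight pairs from the worker to the firm. Let $R$ consist of the firms that are not full and the workers with price zero. Let $Z$ be the set of agents with no directed path to $R$.

No arc leaves $Z$. If $Z\neq\emptyset$, we can raise the prices of its firms and lower those of its workers by a small common amount. The new prices still support $\mu^*$, contradicting firm-optimality. So $Z=\emptyset$, and shortest paths to $R$ give a forest with root set $R$.

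Finally, a cycle of tight pairs, or a tight path between two agents with price zero, would make an alternating sum of distinct surpluses vanish. This has probability zero. Hence all prices outside $R$ are positive and the forest is unique. □

*Proof of Theorem 1.* Fix a matching $\mu$ and a firm-side forest for it. Let $I$ be its set of non-roots. Let $H$ consist of the pairs of $\mu$ together with the parent pairs. No pair is the parent pair of both of its members. Extend each $t\in(0,\infty)^I$ by zero on the roots. We show that, in both markets, this matching and this forest occur together with the vector $t$ with density

$$\prod_{wf\in H}e^{-t_w-t_f}\prod_{wf\notin H}\big(1-e^{-t_w-t_f}\big).\tag{2}$$

Consider first the market without wages. By Lemma 1 and the observations preceding its proof, the outcome occurs exactly when three conditions hold:

- each parent pair $e=e(a)=ab$ has $X_{a,e}=t_a$ and $X_{b,e}>t_b$;
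- each other pair of $\mu$ has both values above the respective cutoffs;
- no pair outside $H$ has both values above the respective cutoffs.

Different pairs are independent. A pair of the first kind contributes the density $e^{-t_a}$ times the probability $e^{-t_b}$. Pairs of the second and third kinds contribute the probabilities $e^{-t_w-t_f}$ and $1-e^{-t_w-t_f}$. This gives (2). The only condition on a worker's value for a pair of $\mu$ is that it exceed $t_w$. The claim about excesses thus follows from memorylessness.

Consider now the market with wages. By Lemma 2, the outcome occurs exactly when three conditions hold:

- each parent pair $ab$ has $S_{ab}=t_a+t_b$;
- each other pair of $\mu$ has $S_{wf}\ge t_w+t_f$;
- each pair outside $H$ has $S_{wf}\le t_w+t_f$.

Order the agents so that parents precede their children. The linear map from $(t_a)_{a\in I}$ to $(S_{e(a)})_{a\in I}$ is then triangular with unit diagonal, so its Jacobian is one. The three kinds of pairs contribute the same factors as before, and we obtain (2) again. □

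### A.2 Steps and wages

*Proof of Theorem 2.* (i) Follow the worker-side parents at $\mu_W$ from $w^0$ to a root. By Lemma 1, this path repeats no agent.

The vacancy chain follows the same path. Indeed, workers who have already moved are better off, so the set of workers who want a given firm on the path has only shrunk. The favorite in the original set is the firm's parent, and she has not yet moved. The chain stops at the root, which is an unemployed worker or a firm that nobody wants.

In the market with wages, exchange the pairs of $\mu^*(G)$ along the corresponding path in the forest of the worker-optimal prices. The path is tight and its root has price zero. So the same prices support the resulting matching in $G-w^0$, and the path is $\mu^*(G)\triangle\mu^*(G-w^0)$. Now apply Theorem 1.

(ii) Run firm-proposing deferred acceptance, and reveal a worker's value for a pair only when the offer is made. The subsequent resignations continue this procedure, with each vacant firm going further down its list. The process ends at the firm-optimal stable matching of the market $G^r$ in which $w^0$ deletes her pairs of value at most $r$.

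Suppose that $w\ne w^0$ holds value $y\ge0$, with $y=0$ if she is unemployed, and receives a new offer. She accepts with probability $e^{-y}$. Her expected gain is $\mathbb E(X-y)^+=e^{-y}$ as well. Summing over offers, her expected number of acceptances after $\mu_F$ is reached equals her expected gain in value.

By Theorem 1, her expected value at a firm-optimal stable matching is her expected lowest wage plus her probability of being employed. This also applies to $G^r$. In both markets each pair of $w^0$ survives independently with probability $e^{-r}$, and the surviving excesses over $r$ are exponential with mean one.

The expected number of acceptances is therefore $\mathbb E[\underline t_w(r)-\underline t_w(0)]$ plus the increase in her probability of employment. The last term is exactly her expected number of acceptances from unemployment. □

### A.3 The bounds

We work in the market with wages. Let $P=\mu^*(G)\triangle\mu^*(G-w^0)$. This is a path starting at $w^0$, possibly empty. Its other endpoint is its *far end*, and its remaining agents are *interior*.

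For $\theta>0$, let $G_\theta$ be $G$ with an additional firm that is acceptable only to $w^0$ and has surplus $\theta$ with her. For every set $B$ of agents of $G$,

$$V(G_\theta-B)=V(G-B)+(\theta-\theta_B)^+,\tag{3}$$

where $\theta_B=V(G-B)-V(G-B-w^0)$ if $w^0\notin B$, and $\theta_B=\infty$ otherwise. Put $\theta^*=\theta_\emptyset$.

Fix an agent $a\ne w^0$. For each neighbor $b$ of $a$, define

$$m_b(\theta)=V(G_\theta-a)-V(G_\theta-a-b)\ge0,\qquad x_b=e^{-m_b(\theta)}.$$

These functions do not depend on the surpluses of the pairs of $a$. Call $b$ **active** at $\theta$ if $m_b$ has nonzero slope there, that is, if $\theta$ lies between $\theta_{\{a\}}$ and $\theta_{\{a,b\}}$. Define

$$u_a(\theta)=V(G_\theta)-V(G_\theta-a)=\max\Big(0,\ \max_b\,\big(S_{ab}-m_b(\theta)\big)\Big),\tag{4}$$

$$z_a=e^{-u_a(\theta)},\qquad p_a=\sum_bx_b,\qquad \xi_a=\max_bx_b,\qquad \pi_a=\prod_b(1-x_b).$$

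We drop the subscript $a$ when it is clear.

**Lemma 3.** *Condition on the surpluses of all pairs not containing $a$.*

*(i) The event that $a$ is interior to $P$ with neighbors $b,b'$ has, in the variables $\theta=\theta^*$ and $z=z_a\in(0,1)$, the density*

$$\mathbf 1\{\text{exactly one of }b,b'\text{ is active}\}\ z\,x_bx_{b'}\prod_{c\ne b,b'}(1-zx_c).$$

*(ii) The event that $a$ is the far end of $P$ with neighbor $b$ has, in the variable $\theta=\theta^*$, the density*

$$\mathbf 1\{b\text{ is active}\}\ x_b\prod_{c\ne b}(1-x_c).$$

*(iii) If $b\neq w^0$ is adjacent to $a$ on $P$, then $z_b=x_b$ at $\theta^*$.*

*Proof.* The options of $a$ are her neighbors and being unmatched. By (3), the best total surplus of $G_\theta$ in which $a$ takes a given option is constant up to a breakpoint and has slope one afterwards. Before the breakpoint the additional firm is unmatched, and after it that firm hires $w^0$.

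Suppose that two options tie for the optimum at some $\theta$ strictly between their breakpoints. Then $G_\theta$ has optimal matchings with and without the additional firm. So $\theta=\theta^*$, and the two options are those that $a$ takes in $\mu^*(G)$ and $\mu^*(G-w^0)$.

Conversely, if $a$ takes different options in these two matchings, those options tie for the optimum at $\theta^*$, and $\theta^*$ lies between their breakpoints. A tie exactly at a breakpoint has conditional probability zero.

For two neighbors $b,b'$, the point $\theta$ is between their breakpoints when exactly one of them is active. They tie for the optimum when, for some $u>0$,

$$S_{ab}=u+m_b(\theta),\qquad S_{ab'}=u+m_{b'}(\theta),\qquad S_{ac}\le u+m_c(\theta)\ \text{ for all other }c.$$

Between the breakpoints, $m_b-m_{b'}$ has constant slope $\pm1$. So the map $(\theta,u)\mapsto(S_{ab},S_{ab'})$ is injective and preserves measure. Substituting $z=e^{-u}$ gives (i). Part (ii) is the same calculation with $u=0$ and the single equation $S_{ab}=m_b(\theta)$.

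For (iii), note that every core vector of $G_{\theta^*}$ is tight along $P$ and vanishes at its far end. All core vectors thus agree on $P$, and the formula of Demange and Leonard gives $u_a+u_b=S_{ab}$. Hence $u_b=S_{ab}-u_a=m_b$. □

Both upper bounds use the following two estimates. First, concavity of $\log(1-x)$ gives, for $\eta\le\frac12$,

$$\pi\ge\eta^{2p}\ \text{ if }\xi\le1-\eta,\qquad\qquad \pi\ge4^{-p}\ \text{ if }\xi\le\tfrac12.\tag{5}$$

Second, let $z\in(0,1)$ have density proportional to $z^kg(z)$. Here $k\in\{0,1\}$, and $g(z)$ is the product of the factors $1-zx_c$ with at most two of them omitted. Then

$$\Pr(z\ge1-\eta)\le2\eta,\qquad\qquad \Pr(z\ge\zeta)\le4e^{-\zeta(p-2)/2}\ \text{ if }p\ge2.\tag{6}$$

The first inequality holds because $g$ is nonincreasing. For the second, use $g(z)\le e^{-z(p-2)/2}g(z/2)$ and substitute $z/2$ for the variable of integration.

*Proof of Theorem 3 (i).* We may assume $D\ge200$, since increasing $D$ only enlarges the class of markets. Let $N(\cdot)$ be the expected number of interior agents of $P$ that satisfy the stated condition at $\theta^*$. Let $N$ be the expected number of all interior agents. By Theorem 2 (i), it suffices to show that $N\le e^{O(\sqrt D)}$.

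Summed over $\{b,b'\}$ and integrated over $z$, the density in Lemma 3 (i) is at most $D\sum_{b\text{ active}}x_b$. Summed over $b$, the density in Lemma 3 (ii) is at least $\pi\sum_{b\text{ active}}x_b$. As $P$ has at most one far end,

$$N(\pi\ge\delta)\le D/\delta\qquad\text{for all }\delta>0.\tag{7}$$

Next, in addition to the conditioning of Lemma 3, condition on $a$ being interior and on $(\theta,z)$. Her two neighbors on $P$ are then drawn independently, one from the active class and one from the inactive class, with weights $x_b/(1-zx_b)$. This has two consequences.

- A neighbor with $x_b=\xi$ is drawn with probability at least $1/D$.
- A neighbor with $x_b\ge p/(4D)$ is drawn with probability at least $\frac12$. Indeed, one class has $\sum x_b\ge p/2$. Its members with $x_b<p/(4D)$ carry at most half of this sum. They also carry at most half of the weight, because $1/(1-zx)$ increases with $x$.

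Each interior agent is adjacent to two agents on $P$, and each endpoint to one. By Lemma 3 (iii), for all $\zeta,L>0$,

$$N(\xi\ge\zeta)\le2D\,N(z\ge\zeta)+2D,\qquad N(p>L)\le4N\Big(z\ge\frac L{4D}\Big)+4.\tag{8}$$

Set $\eta=D^{-3}$, $L_1=2+8\log D$ and $L_2=2+6\sqrt D$. By (8) and (6),

$$N(\xi\ge1-\eta)\le4N/D^2+2D.$$

An agent with $z\geq\frac12$ falls in one of three cases: $\xi\ge1-\eta$; or $\xi<1-\eta$ and $p\le L_1$; or $p>L_1$. Use (5) and (7) in the second case and (6) in the third. This gives

$$N(z\ge\tfrac12)\le8N/D^2+2D+D\eta^{-2L_1}.$$

By (8), $N(\xi\ge\frac12)\le16N/D+e^{O(\log^2D)}$. Applying (5) and (7) once more,

$$N(p\le L_2)\le N(\xi\ge\tfrac12)+D\,4^{L_2}\le16N/D+e^{O(\sqrt D)}.$$

Finally, (8) and (6) give

$$N(p>L_2)\le4N(p\le L_2)+16e^{-9/2}N(p>L_2)+4 .$$

Since $16e^{-9/2}<\frac15$, we get $N(p>L_2)\le5N(p\le L_2)+5$. Altogether, $N\le96N/D+e^{O(\sqrt D)}$. As $N$ is finite and $D\ge200$, the claim follows. □

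*Proof of Theorem 3 (ii).* Let $\alpha\in[1/D,1]$ solve

$$\alpha=\int_0^1(1-z\alpha)^{D-1}dz,\qquad\text{that is,}\qquad D\alpha^2=1-(1-\alpha)^D .$$

Put $\beta=(1-\alpha)^{D-1}$. From $\alpha\ge1/D$ we get $D\alpha^2\ge\frac12$, and then $D\alpha^2=1-O(e^{-\sqrt{D/2}})$. So $\alpha\sim D^{-1/2}$ and $\beta=e^{-\sqrt D+O(1)}$.

Take a tree rooted at $w^0$ in which every agent of depth less than $h$ has $D-1$ children. Let $m(a)$ be the marginal contribution of $a$ to her own subtree. Then

$$m(a)=\max\Big(0,\max_{b\text{ child of }a}\big(S_{ab}-m(b)\big)\Big).$$

Independently, give each agent of depth $h$ either no children or $D-1$ childless children. These two choices give $\mathbb Ee^{-m}=1$ and $\mathbb Ee^{-m}=1/D$, so we can mix them to obtain $\mathbb Ee^{-m}=\alpha$.

If $\mathbb Ee^{-m(b)}=\alpha$, then $\Pr(S_{ab}-m(b)>u)=\alpha e^{-u}$ for $u\ge0$. By the choice of $\alpha$ and induction, $\mathbb Ee^{-m}=\alpha$ at every depth up to $h$.

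The path $P$ moves from each agent $a$ to her maximizing child as long as $m(a)>0$. Fix a descending path $w^0=a_0,\dots,a_k$ with $1\le k\le h$. Change variables from its surpluses to $m(a_0),\dots,m(a_{k-1})$, using $S_{a_ia_{i+1}}=m(a_i)+m(a_{i+1})$. The probability that $P$ begins with this path is

$$\alpha\int_0^1(1-z\alpha)^{D-2}dz\ \Big(\int_0^1z(1-z\alpha)^{D-2}dz\Big)^{k-1}.$$

There are $(D-1)^k$ such paths. Integrating by parts, we find that $P$ has at least $k$ edges with probability $(1-\beta)(1-\beta/\alpha)^{k-1}$.

For large $h$, the expected number of edges is thus at least a constant times $\alpha/\beta$, which has order $e^{\sqrt D}/\sqrt D$. Some tree in the mixture attains this average. Every second edge of the path is a step of the chain, so Theorem 2 (i) completes the proof. □

*Proof of Theorem 3 (iii).* Fix distinct neighbors $f,f'$ of $w^0$. Form $G'$ by replacing $w^0$ with two workers $w'$ and $w''$, acceptable only to $f$ and only to $f'$, respectively. Each inherits the place of $w^0$ in that firm's ranking. Then $G'$ has degree at most $D$ and independent uniform rankings.

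Suppose that a cycle in preferences $\sigma$, at some stable matching $\mu$, moves $w^0$ from $f$ to $f'$. Then $\mu$ induces a stable matching of $G'$ in which $w'$ works for $f$ and $w''$ is unemployed. The worker-side parent path from $w'$ runs through $\sigma$ and ends at the root $w''$.

Any cycle of parents in $G'$ is disjoint from this path. Exchanging along such a cycle only improves workers off the path, so it leaves the path intact. By Lemma 1, repeated exchanges reach the worker-optimal stable matching of $G'$.

Hence $\sigma$ is determined by the retirement chain of $w'$ at that matching, and its cardinality is the number of steps of this chain. Apply part (i) and sum over the at most $D^2$ choices of $(f,f')$. □

*Proof of Theorem 4.* Now $G$ denotes the random market of the agents present. Again we may assume $D\ge200$.

*Step 1: reduction to prices.* We use the following result (Blum, Roth and Rothblum, 1997; Wu and Roth, 2018). If every blocking pair of a matching involves a vacant firm, then filling vacancies leads to the stable matching in which each worker has the better of her initial position and her firm-optimal one.

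Apply this in $G-w^0$. A worker moves after the retirement of $w^0$ at a stable matching $\mu$ only if she prefers $\mu_F(G-w^0)$ to $\mu$. She then also prefers it to $\mu_F(G)$, so she moves in the retirement chain at $\mu_F$ too.

No worker moves more than $D$ times. Moreover, a resignation chain is an initial segment of the retirement chain, followed by at most one further step. So $T\le DT_F+1$, where $T_F$ is the number of steps after a retirement at $\mu_F$.

Core prices add up to the optimal surplus, and the highest price of firm $f$ is $V(G)-V(G-f)$. This price falls by $\theta^*-\theta_{\{f\}}$ when $w^0$ is removed. Therefore

$$\sum_{w\ne w^0}\big(\underline t_w(\infty)-\underline t_w(0)\big)=\sum_f\big(\theta^*-\theta_{\{f\}}\big)-\big(\theta^*-\underline t_{w^0}(0)\big).$$

The last bracket is nonnegative, since $\theta^*$ is the highest wage of $w^0$.

Call a present agent $a\ne w^0$ **moving** at $\theta$ if $\theta$ lies between $\theta^*$ and $\theta_{\{a\}}$. Equivalently, $u_a$ has nonzero slope at $\theta$. Define

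$$K(\cdot)=\mathbb E\int_0^\infty\#\{\text{moving agents satisfying the stated condition at }\theta\}\,d\theta ,$$

and let $K<\infty$ be this quantity with no condition. By Theorem 2 (ii), $\mathbb ET_F\le K+1$. It remains to bound $K$.

*Step 2: estimates for moving agents.* Condition on the set of agents present and on the surpluses of the pairs not containing $a$. By (4), $a$ is moving when the maximum is positive and is attained by an active neighbor $b$. In the variable $z$, this event has density

$$x_b\prod_{c\ne b}(1-zx_c).$$

So (6) applies, and the probability that $a$ is moving is at most $\sum_{b\text{ active}}x_b$. Comparison with Lemma 3 (ii) gives

$$K(\pi\ge\delta)\le1/\delta.\tag{9}$$

Let $R=D/\varepsilon$. We claim that

$$K(\xi\ge\zeta)\le R\,K(z\ge\zeta)+e^{O(\sqrt D)}\qquad\text{for }\zeta\ge1/D.\tag{10}$$

Let $c$ be a neighbor of $a$ with $x_c=\xi\ge\zeta$. There are three cases.

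**Case 1: $c$ is inactive.** For each active $b$, the density in Lemma 3 (i) for the pair $\{b,c\}$, integrated over $z$, is at least

$$x_b\,\zeta\int_0^1z(1-z)^{D-2}dz\ge x_b/D^3 .$$

This case contributes at most $D^3$ times the expected number of interior agents of $P$. By the proof of Theorem 3 (i), that is $e^{O(\sqrt D)}$.

**Case 2: $c=w^0$ is active.** Then $x_c=e^{-\theta}$, so $\theta\le\log D$. Since $w^0$ has at most $D$ neighbors, this case contributes at most $D\log D$.

**Case 3: $c\ne w^0$ is active.** Then $c$ is moving in the market $G-a$, and in that market $z_c=x_c\ge\zeta$. The market $G-a$ is distributed as $G$ conditioned on the absence of $a$, an event of probability at least $\varepsilon$. So the contribution of $(a,c)$ is at most $1/\varepsilon$ times the contribution of $c$ to $K(z\ge\zeta)$. Each $c$ has at most $D$ neighbors $a$. This proves (10).

*Step 3: conclusion.* Set $\eta=R^{-4}$, $L_1=2+12\log R$ and $L_2=2+2\sqrt{D\log R}$. Let $Q$ stand for any quantity of size $\exp O(\sqrt{D\log R}+\log^2R)$. We split into cases as in the proof of Theorem 3 (i), now using (5), (6), (9) and (10). This gives, in turn,

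$$\begin{aligned}
K(\xi\ge1-\eta)&\le2R^{-3}K+Q,\\
K(z\ge\tfrac12)&\le K(\xi\ge1-\eta)+\eta^{-2L_1}+4R^{-3}K\le6R^{-3}K+Q,\\
K(p\le L_2)&\le K(\xi\ge\tfrac12)+4^{L_2}\le6R^{-2}K+Q,\\
K(p>L_2)&\le K(\xi\ge L_2/D)\le R\big(K(p\le L_2)+4R^{-2}K\big)+Q\le10K/R+Q .
\end{aligned}$$

Adding the last two lines yields $K\le11K/R+Q$. Since $R\ge200$, we obtain $K\le 2Q$. For fixed $\varepsilon$, this is $\exp O_\varepsilon(\sqrt{D\log D})$. □

## Appendix B Further results

The market with wages has a single optimal assignment but many core vectors. The size of its core corresponds to the multiplicity of stable matchings. We measure the **volume of the core** in the wages of the employed workers.

**Proposition 1.** *In every one-to-one market:*

*(i) the expected number of stable matchings equals the expected volume of the core;*

*(ii) a worker's expected number of stable partners equals the expected difference between her highest and lowest core wages.*

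*Proof.* (i) Fix a matching $\mu$. Let $t_a$ be the value that $a$ obtains in it, with $t_a=0$ if she is unmatched. As in Knuth (1976), $\mu$ is stable with probability

$$\int\prod_{wf\in\mu}e^{-t_w-t_f}\prod_{wf\notin\mu}\big(1-e^{-t_w-t_f}\big)\,dt,$$

where the integral runs over positive values for the matched agents. For each $wf\in\mu$, substitute $S_{wf}=t_w+t_f$ for the variable $t_f$. The integral becomes the expected volume of the set of wage vectors that support $\mu$ with all its pairs tight. This set is the core if $\mu=\mu^*$, and it is empty otherwise. Summing over $\mu$ proves (i).

(ii) A worker who starts at $\mu_F$ and resigns repeatedly holds each of her stable partners exactly once, and no other firm (Knuth, Motwani and Pittel, 1990). As in the proof of Theorem 2 (ii), her expected number of new jobs equals her expected gain from $\mu_F$ to $\mu_W$.

By Theorem 1, her expected value at $\mu_W$ is her expected highest wage. Her expected value at $\mu_F$ is her expected lowest wage plus her probability of being employed. Counting her initial job adds that probability back, which proves (ii). □

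For instance, Pittel (1989) showed that the complete market with $n$ agents on each side has $(1+o(1))\,e^{-1}n\log n$ stable matchings on average. By Proposition 1, this is also the expected volume of the core of the $n\times n$ assignment market with independent exponential surpluses of mean one.
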